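# Rollouts per Data Point in Model-Free Selection for Off-policy Evaluation: Threshold and Minimax Rates under Pushforward Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In the protocol of Liu et al. (2025), a selector chooses among candidate Q-functions that it sees only through $l$ Monte-Carlo rollouts at each of $n$ offline data points. Their LSTD-Tournament converges with constant $l$, but it needs a matrix-conditioning assumption. We show that no selector has this property, uniformly over horizons, under the pushforward coverage assumption that makes selection tractable with exact Q-values.

Let the horizon be $H\ge2$, the coverage coefficient be $C\ge100$, and $\kappa=\sqrt H\log C$. Assume that one candidate is the true Q-function, and that rollouts are independent with returns in $[0,1]$. We prove three results.

1. Consistent selection has a threshold at $l=\Theta(\kappa)$, and we determine its leading constant as $C\to\infty$.
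2. For $l$ between the threshold and $\sqrt n$, and $n$ at least polynomial in $C$ and the log-number of candidates, the minimax error is of order $\min\{1,\kappa^2/\sqrt{l\log^3n}\}\cdot n^{-\Theta(1/\kappa)}$.
3. When the true environment is itself a candidate simulator, selectors that see only the rewards of rollouts still have error $\Omega(\min\{1,H/\sqrt{l\log^3n}\})$, for $C=16H$ and $\log n$ up to order $H^{1/3}$.

## 1 Introduction

Model selection for off-policy evaluation (OPE) asks which of several candidate Q-functions best evaluates a target policy. The Bellman error cannot be estimated directly, so existing selectors compare the candidates in pairs. BVFT (Xie and Jiang, 2021; Zhang and Jiang, 2021) discretizes their values and attains an $n^{-1/4}$ rate under *pushforward coverage*, a condition on the environment and the data alone. LSTD-Tournament (Liu et al., 2025) uses the candidates as instruments and attains an $n^{-1/2}$ rate, provided that certain candidate-dependent matrices are well conditioned.

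Liu et al. also introduce a protocol in which each candidate comes from a simulator, and its values on the dataset are computed from $l$ rollouts. They observe in an appendix that the moments used by LSTD-Tournament have unbiased estimates even for constant $l$, so the rollout noise averages out over the dataset. They close by asking whether other instruments can give better guarantees. Together these points raise a question: **can a selector keep a small number of rollouts and still work under a candidate-independent coverage assumption?**

For pushforward coverage the answer is no, and we determine how many rollouts are needed. Our contributions are:

1. **A threshold for consistency (Section 3).** Assume Q-function realizability. Below $(\log C-O(1))/\operatorname{arccosh}(1/\gamma)$ rollouts, every procedure has constant worst-case error for every $n$. Above $(\log C+O(1))/\operatorname{arccosh}(1/\gamma)$ rollouts, a simple extension of LSTD-Tournament is consistent. The same quantity governs the rate in $n$ for every fixed $l$ above the threshold.
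2. **The trade-off between data and rollouts (Section 4).** For $l$ between the threshold and $\sqrt n$, and after a polynomial burn-in, we find the minimax error up to constants in the prefactor and the exponent. At the threshold, constant accuracy needs $\exp(\Omega(\sqrt H\log C))$ data points.
3. **Hardness when the true simulator is a candidate (Section 5).** This is the realizable case of the protocol. With $C=16H$ and $n$ polynomial in $H$, model-free selectors need $\tilde\Omega(H^2/\varepsilon^2)$ rollouts per data point for small error $\varepsilon$.

Earlier lower bounds for selection give the learner exact values and exploit weaker coverage (Foster et al., 2022; Jia et al., 2024). Our instances are easy with exact values, so their difficulty comes entirely from unbiased evaluation noise. The main tool is moment matching for binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). Appendix A discusses these and other connections.

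## 2 Preliminaries and the Selection Problem with Rollouts

**Markov decision process.** The environment is a finite MDP $M^\star=(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ of arbitrary size. Rewards lie in $[0,1-\gamma]$, so returns lie in $[0,1]$. We assume $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$ and $x=(s,a)$. For the target policy $\pi$, let $(P^\pi f)(x)=\mathbb E_{s'\sim P(\cdot|x)}[f(s',\pi)]$ and $\mathcal T^\pi f=R+\gamma P^\pi f$. The goal is to estimate $J(\pi)=\mathbb E_{s\sim d_0}[Q^\pi(s,\pi)]$. The dataset has $n$ i.i.d. tuples $(x,r,s')$, with $x$ drawn from an unknown distribution $\mu$.

**Candidates and coverage.** There are $m\ge2$ simulators $M_1,\dots,M_m$, which differ from $M^\star$ only in their transitions. Let $Q_i=Q^\pi_{M_i}$ and $J_i=\mathbb E_{d_0}[Q_i(s,\pi)]$. We make two assumptions throughout.

- **Realizability:** $Q^\pi=Q_{i^\star}$ for some $i^\star$.
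- **Pushforward coverage:** for some $C\ge100$ and all $x,s',a'$,
$$P(s'|x)\pi(a'|s')\le C\mu(s',a'),\qquad d_0(s')\pi(a'|s')\le C\mu(s',a').$$

The first is the model-free assumption of Liu et al. The second follows from Assumption 1 of Xie and Jiang (2021). Our hard instances have one action and satisfy their assumption with the same $C$.

**Access through rollouts.** For each data point and each $i$, the procedure receives $l$ rollouts of $\pi$ in $M_i$ from $x$, and $l$ more from $s'$. Given the dataset, all rollouts are independent. The procedure also knows $\gamma,C,\pi,R,d_0$ and every $J_i$. It has no other access to the simulators. Our selectors use only the returns of the rollouts, while the lower bounds of Sections 3 and 4 hold even if whole trajectories are revealed.

**Minimax error.** Let $\varepsilon^\star(n,l)$ be the infimum of $\varepsilon$ such that some procedure outputs $\hat J$ with $|\hat J-J(\pi)|\le\varepsilon$, with probability at least $2/3$, on every instance. We do not require $\hat J$ to be one of the $J_i$.

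**Notation.** $T_k$ is the Chebyshev polynomial with $T_k(\cosh u)=\cosh(ku)$. Logarithms are natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

## 3 A Threshold for Consistent Selection

### 3.1 What $l$ Rollouts Reveal

Suppose a return takes only two values. The law of $l$ rollouts is then a polynomial of degree $l$ in the Q-value. If states never repeat, the selector can test a Bellman residual only against polynomials of that degree.

Let $\Delta=Q_i-Q^\pi$ and suppose $|\Delta|\le b$. The residual is $\Delta-\gamma P^\pi\Delta$. Where $\Delta=b$, it is at least $(1-\gamma)b$. Where $|\Delta|<\gamma b$, the dynamics can give it either sign. Coverage may force mass $1/C$ onto states of the first kind, but the remaining mass can be used to cancel their moments. This amounts to extrapolating polynomials from $[-1,1]$ to $1/\gamma$, and we show that it costs a factor of order $T_k(1/\gamma)$ in mass. We therefore define
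$$k_-=\max\{k:T_k(1/\gamma)\le C/12\},\qquad k_+=\min\{k\text{ even}:T_k(1/\gamma)\ge4C\}.$$
We have $k_-\ge2$ because $T_2(2)=7$. Since $H^{-1/2}\le\operatorname{arccosh}(1/\gamma)\le2H^{-1/2}$,
$$k_\pm=\frac{\log C+O(1)}{\operatorname{arccosh}(1/\gamma)}\asymp\kappa,\qquad\text{where }\kappa:=\sqrt H\log C.$$

### 3.2 Product Tournament

For one data point, let $G_{i,1},\dots,G_{i,l}$ be the returns of $M_i$ from $x$, and let $G_i'$ be one return from $s'$. For a pair $i\ne i'$, put
$$Z_i=G_{i,l}-r-\gamma G_i',\qquad D_j=G_{i,j}-G_{i',j}\quad(1\le j\le l-1).$$
An *instrument* is a function $W$ of $D_1,\dots,D_{l-1}$. Given a family $\mathcal W$ of instruments, the tournament outputs $J_{\hat i}$, where
$$\hat i\in\arg\min_i\ \max_{i'\ne i}\ \max_{W\in\mathcal W}\big|\widehat{\mathbb E}[WZ_i]\big|.\tag{1}$$
The *product tournament* uses sample means for $\widehat{\mathbb E}$ and the instruments $D_1D_2\cdots D_q$ for $0\le q\le l-1$. The case $q=1$ is the difference instrument used by Liu et al. and by van der Laan et al. (2026). This selector has no hyperparameters and does not use $C$.

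**Theorem 1.** *Under the assumptions of Section 2, the following hold for all $n\ge1$.*

*(a) If $l\le k_--2$, then $\varepsilon^\star(n,l)\ge1/48$.*

*(b) If $l\ge k_--1$, then*
$$\varepsilon^\star(n,l)\ge\frac1{64}\sqrt{\frac{k_--1}{l}}\;n^{-1/(2k_-)}.$$

*(c) If $l\ge k_+$, then with probability at least $1-\delta$ the product tournament satisfies*
$$|J_{\hat i}-J(\pi)|\le8\left(\frac{2\log(2m^2l/\delta)}{n}\right)^{1/(2k_+)}.$$

All proofs are in Appendix B. As $C\to\infty$ we have $k_+/k_-\to1$, uniformly in $\gamma$. The theorem thus gives the leading constant of both the threshold and the rate exponent.

**Comparison to BVFT.** With exact values, the exponent $1/4$ is attainable for every $H$ and $C$. With any fixed number of rollouts, however large, the best exponent is $O(1/(\sqrt H\log C))$.

**Comparison to LSTD-Tournament.** The instance in part (a) also limits the choice of instruments when values are exact. In it, $Q_1=Q^\pi$ and $J_2-J_1\ge1/24$, yet
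$$\mathbb E_\mu\big[f(Q_1,Q_2)\,(Q_2-\mathcal T^\pi Q_2)\big]=0\quad\text{for every polynomial }f\text{ of degree at most }k_--2.\tag{2}$$
Once $k_-\ge3$, the wrong candidate has zero population LSTD-Tournament loss and the pairwise LSTD matrix is singular. The coercivity condition for the unweighted selector of van der Laan et al. (2026) fails as well. Polynomial instruments in the candidate values cannot repair this until their degree is of order $\kappa$.

## 4 The Trade-off between Data and Rollouts

Above the threshold, the rollouts locate $\Delta(x)$ approximately. To hide a residual from $n$ data points, the construction must then match about $\log n$ moments inside a window of width about $\sqrt{\log n/l}$. Extrapolation of degree $\log n$ reaches beyond this window by a fraction $(\log C/\log n)^2$ of its width. The Bellman recursion multiplies that distance by $H$. This suggests the error scale
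$$\Phi:=\frac{\kappa^2}{\sqrt{l\log^3n}}=\frac{H\log^2C}{\sqrt{l\log^3n}}.$$
The matching selector is again of the form (1). It uses half of the rollouts to choose a window, and the other half to evaluate polynomials inside it (Appendix B.5).

**Theorem 2.** *There are absolute constants $c_1,\dots,c_5>0$ such that the following hold under the assumptions of Section 2.*

*(a) If $n\ge C$ and $l\ge1$, then $\varepsilon^\star(n,l)\ge c_1\min\{1,\Phi\}\,n^{-c_2/\kappa}$.*

*(b) If $n\ge(C\log 2m)^{c_5}$ and $k_+\le l\le\sqrt n$, then $\varepsilon^\star(n,l)\le c_3\min\{1,\Phi\}\,n^{-c_4/\kappa}$.*

**Rollouts needed for a given dataset.** Suppose $C\le n\le e^\kappa$ and $\varepsilon$ is below a small absolute constant. By part (a), error $\varepsilon$ requires
$$l\gtrsim\frac{H^2\log^4C}{\varepsilon^2\log^3n}.$$
Up to logarithms, this is the cost of estimating each individual Q-value to accuracy $\varepsilon/H$. In this range, averaging over the dataset saves only logarithmic factors.

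**Data needed for a given number of rollouts.** Fix a small constant accuracy and let $l\ge k_+$. The smallest sufficient sample size satisfies
$$\log n=\Theta\Big(\big(H^2\log^4C/l\big)^{1/3}\Big),$$
up to an additive $O(\log(lC\log2m))$. For fixed $C$ and $m$, and $l=H^p$ with $H\to\infty$, this gives three regimes.

| Rollouts per data point | Data needed for constant accuracy |
|---|---|
| $p<1/2$ | no finite amount suffices |
| $1/2<p<2$ | $\exp(\Theta(H^{(2-p)/3}))$ |
| $p\ge2$ | at most polynomial in $H$ |

## 5 When the True Simulator Is a Candidate

In the instances above, one simulator has the correct Q-function but none has the correct dynamics. The realizable experiments of Liu et al. have $M^\star\in\{M_i\}$, so the whole reward sequence of one simulator has the correct law. A selector might exploit this, for example through the timing of rewards. A layered version of our construction makes that information unhelpful.

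**Theorem 3.** *Let $n\ge2$, $l\ge1$, $H\ge5(\log n+4)^3$ and $C=16H$. Consider any procedure that sees the reward sequences of the rollouts, but not the states they visit. There is an instance with two candidates, $M^\star\in\{M_1,M_2\}$ and pushforward coverage $C$ on which, with probability at least $3/8$,*
$$|\hat J-J(\pi)|\gtrsim\min\Big\{1,\frac{H}{\sqrt{l\log^3n}}\Big\}.$$

This covers every selector that works from cached Monte-Carlo Q-values. With constant $l$, such a selector needs $\exp(\Omega(H^{1/3}))$ data points for constant accuracy. The theorem does not cover the model-based selectors of Liu et al., which use simulated next states.

## 6 Limitations, Future Directions, and Conclusion

Under pushforward coverage and Q-function realizability, consistency requires order $\sqrt H\log C$ rollouts per data point. For fixed $C$ and constant accuracy, a polynomial sample size requires nearly $H^2$. The constant-rollout guarantee of LSTD-Tournament therefore cannot be extended to this coverage condition by any choice of instruments.

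**Scope of the lower bounds.** The bounds are worst-case and use state spaces so large that the informative states do not repeat. They assume independent rollouts. Sharing random numbers across simulators can reveal more, and we do not analyze it.

**Remaining gaps.** Theorem 1 leaves an undecided window of $O(\sqrt H)$ values of $l$. The constants in the exponents of Theorem 2 are not matched. We do not claim that Theorem 3 is tight for small $l$.

## A Other Related Works

**Tournaments and LSTD coverage.** Van der Laan et al. (2026) prove oracle inequalities for tournaments with difference instruments, using either a coercivity condition or estimated occupancy ratios. Amortila et al. (2026) give a scale-invariant coverage parameter for LSTDQ. These guarantees treat candidate values or features as exactly available. It is known that off-policy LSTD can be singular on data with full support (Kolter, 2011; Amortila et al., 2023). Equation (2) shows how high a degree this failure can reach for given $C$ and $\gamma$. Sajed et al. (2018) study how many rollouts suffice to measure the error of a value function with a simulator of the true environment.

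**Lower bounds in offline RL.** We hide latent types behind random state labels, following Foster et al. (2022) and Jia et al. (2024). Amplifying a small gap across layers is an idea used by Wang et al. (2021). Those constructions are hard with exact values, which pushforward coverage rules out.

**Moment matching.** Lower bounds from priors with matching moments go back at least to Lepski et al. (1999), and Wu and Yang (2019) use Chebyshev extrapolation in this way. Tian et al. (2017) and Vinayak et al. (2019) study populations of coins with $l$ tosses each. The window of width $\sqrt{\log n/l}$ appears in the latter work. Related cube-root exponents arise in trace reconstruction and population recovery (De et al., 2017; Nazarov and Peres, 2017; Polyanskiy et al., 2017). The additional step here is to realize the moment-cancelling signed measure as a Bellman residual, at a cost in coverage that is optimal up to a constant factor.

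## B Proofs

### B.1 A Moment-Cancelling Gadget

Fix $0<\rho\le\beta<b\le1/3$ and an integer $k\ge2$. Put
$$\eta=b-\beta,\qquad y=1+\eta/\rho,\qquad T=T_k(y),\qquad\Lambda=\frac{4l(\rho+\eta)^2}{k-1}.$$
A *type* $t$ has a weight $\omega_t>0$, a bias $z_t\in[-b,b]$, an exit probability $\alpha_t\in(0,1]$, an exit sign $\xi_t\in\{-1,0,1\}$ and a direction $\tau_t\in\{\pm1\}$. These must satisfy
$$z_t=\alpha_t\xi_t+(1-\alpha_t)\tau_t\beta.\tag{3}$$
Write $w_t=\omega_t\alpha_t\xi_t$. Let $\mathsf B_z$ be the law of $l$ independent signs with mean $z$.

**Lemma 1.** *There is a finite set of types with the following properties.*

*(i) The total weight is at most $4T$. One type, the anchor, has weight $1$ and bias $b$.*

*(ii) $\sum_tw_tf(z_t)=0$ for every polynomial $f$ of degree at most $k-2$.*

*(iii) The quantity*
$$X:=\sum_{o\in\{\pm1\}^l}\frac{\big(\sum_tw_t\mathsf B_{z_t}(o)\big)^2}{\sum_t\omega_t\alpha_t\mathsf B_{z_t}(o)}$$
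*is zero if $l\le k-2$, and is at most $18T\beta\rho\Lambda^{k-1}$ if $\Lambda\le1/2$.*

*Proof.* Let $U=U_{k-1}$ be the Chebyshev polynomial of the second kind. Its zeros are $u_j=\cos(j\pi/k)$ for $1\le j\le k-1$. The Lagrange basis at these zeros satisfies
$$L_j(y)=\frac{U(y)}{(y-u_j)U'(u_j)},\qquad|U'(u_j)|=\frac{k}{1-u_j^2}.$$
Using $(y^2-1)U'(y)=kT-yU(y)\le kT$, we get
$$(y-1)\sum_j\frac{|L_j(y)|}{1-|u_j|}\le\frac{2(y-1)}k\sum_j\frac{U(y)}{y-u_j}=\frac{2(y-1)U'(y)}k\le\frac{2T}{y+1}\le T.\tag{4}$$
Let $z_*=\beta-\rho$ and $\alpha_*=\eta/(1-\beta)$. We use the following types.

| Type | $z$ | $\xi$ | $\tau$ | $\alpha$ | $\omega$ |
|---|---|---|---|---|---|
| anchor | $b$ | $1$ | $1$ | $\alpha_*$ | $1$ |
| node $j$ | $z_*+\rho u_j$ | $-\operatorname{sgn}L_j(y)$ | $-\xi_j$ | $(\beta+\xi_jz_j)/(1+\beta)$ | $\alpha_*\lvert L_j(y)\rvert/\alpha_j$ |
| filler | $z_*$ | $0$ | $1$ | $\rho/\beta$ | $T$ |

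Each row satisfies (3). Since $\rho\le\beta$, every node has $|z_j|\le\beta$ and $\beta+\xi_jz_j\ge\rho(1-|u_j|)>0$. By (4), the nodes have total weight at most $\frac{1+\beta}{1-\beta}T\le2T$. As $T\ge1$, this proves (i).

The anchor has $w=\alpha_*$ and bias $z_*+\rho y$. Node $j$ has $w_j=-\alpha_*L_j(y)$. Thus (ii) is the Lagrange interpolation formula.

For (iii), note from (4) that $\sum_j|w_j|\le\rho T/(1-\beta)\le\frac32\rho T$. Taking $f=1$ in (ii) gives the same bound for the anchor, so $\sum_t|w_t|\le3\rho T$. Next,
$$\frac{\mathsf B_z(o)}{\mathsf B_{z_*}(o)}=\prod_{i=1}^l\big(1+(z-z_*)\varphi_i\big),\qquad\varphi_i=\frac{o_i-z_*}{1-z_*^2}.$$
Under $\mathsf B_{z_*}$ the $\varphi_i$ are independent and centered, with variance at most $9/8$. The filler makes each denominator in $X$ at least $(T\rho/\beta)\mathsf B_{z_*}(o)$. Expanding the product and using orthogonality gives
$$X\le\frac{\beta}{T\rho}\sum_{q=0}^l\binom lq\Big(\frac98\Big)^q\Big(\sum_tw_t(z_t-z_*)^q\Big)^2.$$
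The terms with $q\le k-2$ vanish by (ii). For the others, use $|z_t-z_*|\le\rho+\eta$, $\binom lq\le(el/(k-1))^q$ and $9e/8\le4$. This gives $X\le9T\beta\rho\sum_{q=k-1}^l\Lambda^q$, which proves (iii). ∎

The *mirror* of the gadget negates every $z_t$, $\xi_t$ and $\tau_t$. It also satisfies (3), (ii) and (iii). Its anchor has bias $-b$, and we call it the negative anchor.

### B.2 From the Gadget to a Lower Bound

**Lemma 2.** *Take $\beta=\gamma b$ in Appendix B.1, and suppose $T\le C/12$. Suppose also that either $l\le k-2$, or both $\Lambda\le1/2$ and $3\beta\rho\Lambda^{k-1}\le1/(8n)$. Then $\varepsilon^\star(n,l)\ge b/16$.*

*Proof.* **States and data.** There is one action. There are three *named* states: the initial state $s_0$, and absorbing states $\oplus$ and $\ominus$ with rewards $1-\gamma$ and $0$. Each type of the gadget and of its mirror has $N=100n^2$ *hidden* states. The labels of the hidden states are permuted uniformly at random. All non-absorbing states have reward $(1-\gamma)/2$.

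The distribution $\mu$ spreads mass $\omega_t/C$ uniformly over type $t$, and gives $1/C$ to each named state. The total is at most $(8T+3)/C\le1$. The remainder goes to $\oplus$.

**Two environments.** In both, $s_0$ moves to a uniform state of the positive anchor. With probability $1-\alpha_t$, a state of type $t$ moves to a uniform state of the anchor with sign $\tau_t$. Otherwise it exits to $\oplus$ or $\ominus$. An exit leads to $\oplus$ with probability $1/2$ in environment 1, and with probability $(1+\xi_t)/2$ in environment 2.

Every next-state law is a mixture of laws bounded by $C\mu$, and $d_0\le C\mu$. So coverage holds.

Assign $s_0$ the bias $z=\beta$. By (3) and $\beta=\gamma b$, the Bellman equations of the two environments are solved by
$$Q_1=\tfrac12\qquad\text{and}\qquad Q_2=\tfrac12(1+\gamma z)$$
on non-absorbing states, with values $1$ at $\oplus$ and $0$ at $\ominus$. In particular, $J_2-J_1=\gamma^2b/2\ge b/8$.

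**Simulators.** Both simulators move every non-absorbing state directly to $\oplus$ or $\ominus$. The probability of $\oplus$ is $1/2$ in $M_1$ and $(1+z)/2$ in $M_2$. Their Q-functions are $Q_1$ and $Q_2$, so this pair is realizable in both environments. If $m>2$, add copies of $M_1$. A rollout from a non-absorbing state is described by one sign, which is fair under $M_1$ and has mean $z$ under $M_2$.

**Indistinguishability.** First erase the labels of the hidden states. The laws of one data point and its rollouts then agree in the two environments, except on exits from hidden states. Consider an exit whose $M_2$-signs at the starting state are $o$. Its probabilities for the destinations $\oplus$ and $\ominus$ are
$$\frac1{2C}\sum_t\omega_t\alpha_t\mathsf B_{z_t}(o)\ \text{ in environment 1},\qquad\frac1{2C}\sum_t(\omega_t\alpha_t\pm w_t)\mathsf B_{z_t}(o)\ \text{ in environment 2}.$$
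Here the sums run over both gadgets. The other rollouts on this event are deterministic or independent fair signs.

The map $(u,v)\mapsto u^2/v$ is subadditive for $v>0$. So the $\chi^2$-divergence of environment 2 from environment 1 is at most $2X/C$, which is at most $1/(8n)$ by Lemma 1. For $n$ data points, the total variation distance is at most $\frac12\sqrt{e^{1/8}-1}<0.19$.

Now restore the labels. At most $2n$ hidden states occur in the data. Given their types, they are independent and uniform within those types. They are therefore distinct except with probability at most $2n^2/N=0.02$. When they are distinct, their labels are a uniformly random sequence of distinct labels, whatever the types and rollouts are. Hence, in each environment, the full observation is within $0.02$ in total variation of the unlabeled one with fresh distinct labels attached.

The two full observations are thus within $0.23<1/4$ in total variation. Averaged over the environment and the permutation, any estimate has error at least $(J_2-J_1)/2\ge b/16$ with probability at least $3/8$. The same then holds on some fixed instance. ∎

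In environment 1, the residual $Q_2-\mathcal T^\pi Q_2$ equals $\gamma\alpha_t\xi_t/2$ on type $t$ and vanishes on named states. On hidden states, $(Q_1,Q_2)$ is affine in $z_t$. So Lemma 1(ii), with the parameters of Theorem 1(a) below, gives equation (2).

### B.3 Proofs of Theorems 1(a), 1(b) and 2(a)

**Theorem 1(a) and (b).** Take $k=k_-$ and $\rho=\beta=\gamma b$. Then $y=1/\gamma$, $T\le C/12$ and $\rho+\eta=b$.

For (a), apply Lemma 2 with $b=1/3$.

For (b), take $b=\frac14\sqrt{(k-1)/l}\;n^{-1/(2k)}\le\frac14$. Then $\Lambda=\frac14n^{-1/k}$ and $3\beta\rho\le4b^2\le\Lambda$. Hence $3\beta\rho\Lambda^{k-1}\le4^{-k}/n\le1/(8n)$, and Lemma 2 applies. ∎

**Theorem 2(a).** Let $\lambda=\operatorname{arccosh}(C/12)\asymp\log C$ and $k=\lceil\log n\rceil+3$. Since $n\ge C\ge100$, we have $\lambda\le k\le2\log n$.

If $k>k_-$, then $\log n\gtrsim\kappa$, so $\Phi\lesssim\sqrt{\kappa/l}$. The claim follows from Theorem 1(a) and (b).

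If $k\le k_-$, then $y:=\cosh(\lambda/k)\ge1/\gamma$. Take
$$b=\min\Big\{\frac13,\frac{H\lambda^2}{15\sqrt{lk^3}}\Big\},\qquad\beta=\gamma b,\qquad\eta=\frac bH,\qquad\rho=\frac\eta{y-1}.$$
Then $\rho\le\beta$ and $T=C/12$. Since $y-1\ge\lambda^2/(2k^2)$ and $k\ge\lambda$,
$$\rho+\eta\le\frac{3bk^2}{H\lambda^2}\le\frac15\sqrt{\frac kl}.$$
Thus $\Lambda\le1/e$, and $3\beta\rho\Lambda^{k-1}\le e^{-2}/(3n)\le1/(8n)$. Lemma 2 gives $\varepsilon^\star\ge b/16\gtrsim\min\{1,\Phi\}$. ∎

### B.4 Proof of Theorem 1(c)

We first record facts that hold for both of our tournaments.

**The winner has small moments.** We have $Z_i,D_j\in[-1,1]$. Given $x$, the $D_j$ are i.i.d. with mean $(Q_i-Q_{i'})(x)$ and are independent of $Z_i$. Also $\mathbb E[Z_i|x]=(Q_i-\mathcal T^\pi Q_i)(x)$. So all population moments of $i^\star$ are zero.

Suppose every estimate in (1) is accurate to within $\zeta$, and $\hat i\ne i^\star$. Put
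$$\Delta=Q_{\hat i}-Q^\pi,\qquad\mathcal E=\Delta-\gamma P^\pi\Delta.$$
The empirical loss of $\hat i$ is at most that of $i^\star$, which is at most $\zeta$. Its comparison with $i^\star$ therefore gives
$$\big|\mathbb E_\mu\big[\mathbb E[W|x]\,\mathcal E(x)\big]\big|\le2\zeta\qquad\text{for all }W\in\mathcal W.\tag{5}$$

**The quantity to bound.** Define
$$b=\max\{\|P^\pi\Delta\|_\infty,\ |J_{\hat i}-J(\pi)|\}\le1,\qquad\beta=\gamma b,\qquad\eta=b/H.$$
We will bound $b$, and may assume $b>0$. By coverage, some distribution $\nu\le C\mu$ has $|\mathbb E_\nu\Delta|=b$. Both instrument families are closed, up to sign, under negating all the $D_j$. So we may assume $\mathbb E_\nu\Delta=b$. Note also that $|\mathcal E-\Delta|\le\beta$ everywhere.

**The polynomial.** Let
$$p_k(y)=\frac{T_k(y)-1}{y-1}=2^{k-1}\prod_{j=1}^{k-1}\big(y-\cos(2\pi j/k)\big).\tag{6}$$
It is nonnegative on $[-1,\infty)$ and nondecreasing on $[1,\infty)$. On $(-\infty,-1)$ it has sign $(-1)^{k-1}$.

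For $0<\rho\le\beta$, put $Y=1+(\Delta-\beta)/\rho$, so that $\mathbb E_\nu Y=1+\eta/\rho$. Since $\mathcal E\ge\rho(Y-1)$,
$$p_k(Y)\,\mathcal E\ge\rho\,(T_k(Y)-1)\qquad\text{wherever }p_k(Y)\ge0.\tag{7}$$
If $\rho=\beta$ and $Y<-1$, then $\Delta<-\beta$ and so $\mathcal E<0$. Hence
$$p_k(Y)\,\mathcal E\ge0\qquad\text{if }\rho=\beta,\ k\text{ is even and }Y<-1.\tag{8}$$

**Completing the proof.** By Hoeffding's inequality and a union bound, $\zeta=\sqrt{2\log(2m^2l/\delta)/n}$ is valid with probability at least $1-\delta$.

Take $k=k_+$ and $\rho=\beta$, so that $Y=\Delta/\beta$. The function $\psi(y)=(T_k(y)-1)\mathbf 1\{y\ge1\}$ is nonnegative and convex. By (7) and (8), $p_k(Y)\mathcal E/\beta\ge\psi(Y)-2$. Jensen's inequality under $\nu$ gives
$$\frac{\mathbb E_\mu[p_k(Y)\mathcal E]}{\beta}\ge\frac{\psi(1/\gamma)}C-2\ge\frac{4C-1}C-2\ge1.$$
By (6), $p_k(\Delta/\beta)$ is a polynomial in $\Delta$ of degree $k-1\le l-1$, whose absolute coefficients sum to at most $(4/\beta)^{k-1}$. Since $\mathbb E[D_1\cdots D_q|x]=\Delta^q$, (5) yields $\beta\le2\zeta(4/\beta)^{k-1}$. Therefore $b\le2\beta\le8\zeta^{1/k}$. ∎

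### B.5 Proof of Theorem 2(b)

Let $K=\lfloor(\log n)/48\rfloor$, and in this subsection let $\lambda=\operatorname{arccosh}(9C)$. For $c_5$ large enough, $K\ge\lambda+1$ and $K\asymp\log n$.

If $\Phi>1$, then $l\ge k_+\gtrsim\kappa$ forces $\log n\lesssim\kappa$, and the claim follows from $\varepsilon^\star\le1$. So it suffices to show $\varepsilon^\star\lesssim\Phi\,n^{-c_4/\kappa}$.

If $l\le2K$, use the product tournament with $\delta=1/3$. For $c_5$ large, $2\log(6m^2l)\le\sqrt n$. Its error is then at most
$$8n^{-1/(4k_+)}\lesssim(\kappa/\log n)^2\,n^{-1/(8k_+)}\le\Phi\,n^{-1/(8k_+)},$$
where the last step uses $l\le\log n$. From now on, assume $l\ge2K+1$.

**Local instruments.** Let $g=\lfloor(l-1)/(2K)\rfloor$ and $\sigma=g^{-1/2}$, so that $l^{-1/2}\le\sigma\le\sqrt{6K/l}$. Let $\bar D_0$ be the mean of $Kg$ of the differences. Let $\bar D_1,\dots,\bar D_K$ be the means of $K$ further disjoint groups of size $g$. For each $v\in\sigma\mathbb Z\cap[-1,1]$, the family $\mathcal W$ contains
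$$\mathbf 1\{|\bar D_0-v|\le4\sigma\}\prod_{j=1}^q\frac{\bar D_j-v}\sigma\quad(0\le q\le K),\qquad\text{and}\qquad\mathbf 1\{\pm(\bar D_0-v)>4\sigma\}.$$
Hoeffding's inequality gives, for $u\ge0$,
$$\Pr\big[\pm(\bar D_0-\mathbb E[D_1|x])\ge u\sigma\ \big|\ x\big]\le e^{-Ku^2/2}.\tag{9}$$
Each $\bar D_j$ has conditional variance at most $\sigma^2$. So every instrument satisfies
$$\mathbb E[W^2|x]\le\sup_u\Big((1+u^2)e^{-(|u|-4)_+^2/2}\Big)^K\le20^K.$$

We estimate the moments in (1) by median of means. For variance at most $V$ and $n\gtrsim\log(1/\delta')$, this estimator has error $O(\sqrt{V\log(1/\delta')/n})$ with probability $1-\delta'$ (Lugosi and Mendelson, 2019, Theorem 2). There are $O(m^2l^2)$ moments. So with probability at least $2/3$, (5) holds with $\zeta=O(20^{K/2}\sqrt{\log(ml)/n})$.

We have $(20\cdot77^2)^K\le e^{12K}\le n^{1/4}$ and $\sigma^2\ge n^{-1/2}$. For $c_5$ large, it follows that
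$$2\zeta<\sigma\,77^{-K}.\tag{10}$$

**Lemma 3.** *Assume (5) and (10), and let $\rho=\min\{\beta,5\sigma\}$. Let $k\in[\lambda,K]$ be an integer that is even if $\beta\le5\sigma$ and odd otherwise. Then $\eta<2\rho\lambda^2/k^2$ or $\rho<\sigma e^{-K/k}$.*

*Proof.* Suppose both inequalities fail. Let $y_1=\cosh(\lambda/k)$ and $p_*=p_k(y_1)$. Then
$$y_1\le1+\lambda^2/k^2\le2,\qquad p_*\le6^K,\qquad p_*(y_1-1)=9C-1.$$
Choose the grid point $v\in(\beta-\sigma,\beta]$. Let $f_0(x)$ and $f_+(x)$ be the conditional probabilities of $|\bar D_0-v|\le4\sigma$ and of $\bar D_0-v>4\sigma$. Put $F=f_0\,p_k(Y)+f_+p_*$. We claim that
$$F\mathcal E/\rho\ge\tfrac12p_*(Y-y_1)_+-3.\tag{11}$$

*Case $Y\ge1$.* Here $F\ge0$ and $\mathcal E\ge\rho(Y-1)\ge0$. Since $\Delta\ge v$, (9) gives $f_0+f_+\ge1/2$. Thus $F\ge p_*/2$ when $Y\ge y_1$, and (11) follows.

*Case $Y<1$.* Put $u=(\beta-\Delta)/\sigma>0$. By (9), $f_+\le e^{-K(3+u)^2/2}\le e^{-4K-u}$. Since $\mathcal E\ge-\sigma u$,
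$$f_+p_*\mathcal E\ge-\sigma6^Ke^{-4K}\ge-\sigma e^{-K}\ge-\rho.$$
It remains to show $f_0\,p_k(Y)\mathcal E\ge-2\rho$. There are three subcases.

- If $-1\le Y<1$, this follows from (7).
- If $Y<-1$ and $\beta\le5\sigma$, it follows from (8).
- If $Y<-1$ and $\beta>5\sigma$, then $k$ is odd and (7) applies. We have $v-4\sigma\ge\beta-5\sigma=\Delta+5\sigma|Y|$, so $f_0\le e^{-12KY^2}$ by (9). Also $|T_k(Y)-1|\le2(2|Y|)^k\le2e^{KY^2}$, which gives the bound.

This proves (11). Since $\mathbb E_\nu Y-y_1=\eta/\rho-(y_1-1)\ge y_1-1$, we obtain
$$\frac{\mathbb E_\mu[F\mathcal E]}\rho\ge\frac{p_*(y_1-1)}{2C}-3\ge1.$$

Now view $p_k(Y)$ as a polynomial in $(\Delta-v)/\sigma$. Each linear factor in (6) has absolute coefficients summing to at most $2+2\sigma/\rho\le4e^{K/k}$. Hence $F$ is a linear combination of the functions $\mathbb E[W|x]$, $W\in\mathcal W$, with absolute coefficients summing to at most $(8e)^K+6^K\le28^K$. By (5),
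$$2\zeta\ge\rho\,28^{-K}\ge\sigma(28e)^{-K}\ge\sigma\,77^{-K}.$$
This contradicts (10). ∎

**Completing the proof.** Let $\kappa_1=\sqrt H\lambda\asymp\kappa$.

Suppose $\beta>5\sigma$. Apply Lemma 3 with the largest odd $k\le K$, which is at least $\max\{\lambda,K/2\}$. The second alternative is impossible, so $b=H\eta<40\sigma\kappa_1^2/K^2$. As $b>5\sigma$, this also forces $K<3\kappa_1$.

Suppose $\beta\le5\sigma$, so that $b\le10\sigma$. If moreover $K\ge3\kappa_1$, apply Lemma 3 with the smallest even $k\ge\sqrt2\kappa_1$, which lies in $[\lambda,3\kappa_1]$. The first alternative is impossible, because $\eta/\rho\ge1/H\ge2\lambda^2/k^2$. So $b\le2\sigma e^{-K/(3\kappa_1)}$.

In summary, $b\le90\sigma\kappa_1^2/K^2$ when $K<3\kappa_1$, and $b\le2\sigma e^{-K/(3\kappa_1)}$ otherwise. In both cases,
$$b\lesssim\sigma\,\frac{\kappa_1^2}{K^2}\,e^{-K/(6\kappa_1)}\lesssim\Phi\,n^{-c_4/\kappa}$$
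for a small enough absolute constant $c_4$. ∎

### B.6 Proof of Theorem 3

**Parameters.** Let $H_0=\lfloor H\rfloor$ and $k=\lceil\log n\rceil+3$. Then $k\ge4$ and $H_0\ge4k^3+2$. Put
$$\bar\rho=\min\Big\{\frac15\sqrt{\frac kl},\ \frac{k^2}{3H_0}\Big\},\qquad b_1=\frac1{6\sqrt n},$$
and for $2\le h\le H_0$ put
$$\rho_h=\min\{b_{h-1},\bar\rho\},\qquad b_h=b_{h-1}+\frac{\rho_h}{2k^2}.$$
Every $b_h$ is at most $\frac16+H_0\bar\rho/(2k^2)\le\frac13$.

A step with $\rho_h<\bar\rho$ multiplies the bias by $1+1/(2k^2)\ge e^{1/(4k^2)}$. There are fewer than $2k^3$ such steps, because $b_1e^{k/2}>1/3$. So at least $H_0/2$ steps have $\rho_h=\bar\rho$, and
$$b_{H_0}\ge\frac{H_0\bar\rho}{4k^2}=\min\Big\{\frac{H_0}{20\sqrt{lk^3}},\ \frac1{12}\Big\}.\tag{12}$$

**States and data.** Layer $1$ has two anchor types, with weight $1$ and biases $\pm b_1$. Layer $h\ge2$ has the gadget with $(\rho,\beta,b)=(\rho_h,b_{h-1},b_h)$, together with its mirror. For these gadgets $y=1+1/(2k^2)\le\cosh(1/k)$, so $T<1.55$. Also $\Lambda\le1/e$.

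The named states are $s_0$ and two chains $\oplus_h,\ominus_h$ for $0\le h<H_0$. Each chain moves deterministically down to its absorbing state $\oplus_0$ or $\ominus_0$. These two states have rewards $1-\gamma$ and $0$, and all other states have reward $(1-\gamma)/2$.

Hidden states, their labels and $\mu$ are defined as in Lemma 2, with weight $1$ for each named state. The total weight is at most $15H_0\le C$. The remaining mass goes to $\oplus_0$.

**Two environments.** The state $s_0$ moves to a uniform state of the positive anchor of layer $H_0$. A hidden state in layer $h\ge2$ moves as in Lemma 2, using the anchors of layer $h-1$ and the exits $\oplus_{h-1},\ominus_{h-1}$. A state in layer $1$ always exits. It reaches $\oplus_0$ with probability $1/2$ in environment 1, and with probability $(1\pm b_1)/2$ in environment 2. Coverage holds as before. We let $M_1$ and $M_2$ be these two environments themselves.

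A state in layer $h$ is absorbed after exactly $h$ steps. By (3) and induction on $h$, it ends in $\oplus_0$ with probability $1/2$ under $M_1$ and $(1+z)/2$ under $M_2$. A reward sequence therefore reveals only the layer and one sign, with mean $0$ or $z$ respectively. Moreover,
$$J_2-J_1=\tfrac12\gamma^{H_0+1}b_{H_0}\ge b_{H_0}/16.$$

**Indistinguishability.** Apply the $\chi^2$ calculation of Lemma 2 to each layer. Layer $1$ contributes at most $2b_1^2/C$. By Lemma 1, each other layer contributes at most
$$\frac2C\cdot18\cdot1.55\cdot\frac19\,e^{-(k-1)}\le\frac{6.2\,e^{-2}}{Cn}.$$
Since $C=16H$, the sum is less than $1/(8n)$. Restoring the labels as in Lemma 2, the two observations are within $1/4$ in total variation. Hence, on some instance, the error is at least $b_{H_0}/32$ with probability at least $3/8$. Together with (12) and $k\lesssim\log n$, this proves the theorem. ∎
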